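# Credible, Truthful, and Optimal Auctions without Fines: Two Rounds, and a Third for Drop-Outs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferreira and Weinberg gave a two-round auction that is optimal, strategyproof (ex-post Nash) and computationally credible when values have monotone hazard rate (MHR). It fines bidders who commit to a bid and never open it. We remove the fines, and we replace MHR by the condition $p\Pr[v\ge p]\to0$. Values are independent and all channels are private.

Our main auction uses two-round secure computation, with a common reference string and a public upper bound on the number of bidders. It takes two rounds, plus a third if someone drops out or misbehaves. If bidders drop out independently of the values and the rest are truthful, it still earns the full optimal expected revenue of the rest.

A second auction uses only commitments and always ends in two rounds. For MHR values it keeps a $1-1/e$ fraction of that revenue. No credible, fine-free auction that implements Myerson's outcome and always ends in two rounds guarantees more. Both auctions extend to matroids.

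## 1 Introduction

An auction is *credible* if the auctioneer cannot raise his expected revenue by cheating in a way that no single bidder can detect. Akbarpour and Li [AL20] showed that, without cryptography, credibility, strategyproofness and optimality together force an ascending auction, whose length is unbounded.

Ferreira and Weinberg [FW20] avoided this with their Deferred Revelation Auction (DRA). Bidders commit to bids in one round and open them in the next. Anyone who fails to open pays a fine to the winner. Their main theorem says that, for MHR values, a fine equal to the monopoly reserve makes DRA credible. They also show that for slightly heavier tails no fine does. Later work weakens the MHR assumption by adding rounds [EFW22] or a public ledger [CFK24, GZ25], and keeps the fines.

Fines are a demanding requirement. They must be collected from someone who has stopped responding, so in practice every bidder posts a deposit, and an honest bidder loses it when her connection fails. The purpose of a fine is to let the auction continue after a drop-out without tempting the auctioneer to stage one. He could instead be deterred by giving the item away after any drop-out, but then one lost connection wipes out the revenue.

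We therefore ask how much revenue a credible auction *without fines* can keep when bidders drop out. Call an auction *$\rho$-robust* if, whenever bidders drop out independently of the values and the others are truthful, it earns a $\rho$ fraction of the optimal expected revenue from those others. Our results are for independent values with $p\Pr[v_i\ge p]\to0$. This includes every distribution with finite mean, with or without atoms or regularity.

- Given two-round secure computation and a public upper bound on the number of bidders, there is a fine-free auction that is strategyproof, optimal, computationally credible and **1-robust**. It takes two rounds, and a third only after a drop-out or misbehavior (Theorem 4.4).
- Given only the commitments of [FW20], there is a fine-free auction that is strategyproof, optimal, computationally credible and always ends in two rounds. It is $(1-1/e)$-robust for MHR values, and $(1-\alpha^{\alpha/(1-\alpha)})$-robust for $\alpha$-strongly regular values (Theorem 4.6).
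- These fractions are the best possible for credible, fine-free auctions that implement Myerson's outcome and always end in two rounds, whatever messages they use (Theorem 4.7). So the third round in the first result is necessary.
- Both auctions extend to matroid constraints, still over private channels (Theorem 7.1).

As in [FW20], these theorems idealize the cryptography. Proposition 4.5 proves credibility and strategyproofness of the main auction against all polynomial-time deviations, up to negligible error, for finitely supported values. Also as in [FW20], strategyproofness assumes that the other bidders follow the protocol. Remark 4.8 discusses bidders who expect drop-outs.

### 1.1 Brief Technical Overview

The main auction has two ingredients. First, after a drop-out the winner pays her *virtual value*. By Myerson's identity, an honest auctioneer then loses nothing in expectation. A dishonest auctioneer also gains nothing by losing to his own fake bid, withdrawing it, and then selling to a real bidder. The virtual value is exactly the revenue he gave up by raising her price.

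This price creates a new temptation, which is to stage a drop-out when the winner's virtual value exceeds her ordinary price. The second ingredient removes it: the first two rounds reveal every bid *except the winner's*. An auctioneer who knows only that she beat a threshold expects her virtual value to equal that threshold, so staging a drop-out is a fair bet.

The proof treats one real bidder at a time and regards everyone else as the adversary. This is why no broadcast channel is needed. With commitments alone, the auctioneer sees the winner's bid, and we instead charge the smaller of the two prices.

### 1.2 Related Work

The closest results are below. The first four rows use fines or deposits, and the last two do not.

| | Values | Channels | Rounds |
|---|---|---|---|
| [FW20] | MHR | private | 2 |
| [EFW22] | i.i.d., finite monopoly price | private | constant in expectation |
| [CFK24] | $\alpha$-strongly regular | broadcast | 2 |
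| [GZ25], matroids | $\alpha$-strongly regular / general | public ledger | 2 / unbounded in the worst case |
| Theorem 4.4 | $p\Pr[v\ge p]\to0$ | private | 2, or 3 after a drop-out |
| Theorem 4.6 | $p\Pr[v\ge p]\to0$ | private | 2 |

Ganesh and Zhang [GZ25] show that DRA's deposit cannot be reduced below the monopoly reserve, even for MHR values. We avoid this bound by changing the price charged after a drop-out. Our proofs build on the comparison with virtual welfare in [FW20] and on its bidder-by-bidder form in [GZ25].

Secure computation has long been applied to auctions [NPS99]. We also recall a preprint of Ferreira [Fer] that uses it to limit what an aborting auctioneer learns. It obtains constant rounds under our tail condition, with a penalty equal to the sum of the monopoly revenues. We cite it from memory and use none of its results, but that use of secure computation should be credited to it.

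Winner privacy is studied in [MS20], and the relation between privacy and credibility in [NO26]. Timed commitments [BN00] handle drop-outs by forcing bids open, under timing assumptions that we do not make. Chung, Wu and Shi [CWS25] study cryptographic auctions run by a strategic platform.

### 1.3 Roadmap

Section 2 gives the model, and Section 3 shows that neither ingredient works alone. Section 4 defines the auctions and states the results. Sections 5 and 6 prove the positive results. Section 7 treats matroids and proves the lower bound.

## 2 Preliminaries

### 2.1 Auctions

We use the model of [FW20]. One item is offered to $n$ bidders with independent values $v_i\sim D_i$ on $[0,\infty)$. Throughout, we assume
$$\lim_{p\to\infty}p\Pr[v_i\ge p]=0. \tag{1}$$
Bidder $i$ knows her index, $v_i$ and $D_i$, but not $n$ or $D_{-i}$. The auctioneer knows $n$ and $D=\times_iD_i$. We write $\mathrm{Rev}(D)$ for the optimal expected revenue, and $\mathrm{Rev}(D_S)$ for the optimum when only the bidders in $S$ are present.

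In a *round*, each bidder sends the auctioneer a message, and he then replies to each privately. Bidders cannot observe one another, so a dishonest auctioneer may finish with one before continuing with the next.

An auction is *strategyproof* if following the protocol with one's true value is an ex-post Nash equilibrium. A deviation by the auctioneer is *safe* if at most one real bidder gets the item and each real bidder's messages and outcome are consistent with an honest auctioneer and some set of opponents. An auction is *credible* if no safe deviation raises the expected total payment of truthful real bidders.

A *drop-out pattern* consists of a set $S$ of survivors and, for each other bidder, a round from which she is silent. It is fixed independently of the values. All bidders are truthful until they go silent.

**Definition 2.1 (Fine-Free).** An auction is *fine-free* if the following hold under every drop-out pattern. Only a winner pays, her payment lies between zero and her value, and a bidder who misses a requested message does not win.

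**Definition 2.2 (Robust).** An auction is *$\rho$-robust* on $D$ if, under every drop-out pattern, an honest auctioneer's expected revenue is at least $\rho\cdot\mathrm{Rev}(D_S)$.

DRA is 1-robust but not fine-free.

### 2.2 Computational Assumptions and Basic Cryptography

**Assumption 2.3 (as in [FW20]).** There is an efficient commitment scheme $\mathrm{Commit}(m,r)$ that is perfectly hiding, computationally binding and non-malleable.

For auctions that use only commitments, we keep the idealization of [FW20]. A deviation is *reasonable* if a commitment is only ever opened to the message from which its creator computed it.

Our main auction also uses secure computation *with identifiable abort*. Its ideal experiment for a function $F$ has three steps:

1. The adversary chooses the inputs of the corrupt parties.
2. The adversary is shown the value of $F$.
3. The adversary either lets the honest parties receive this value, or makes them all abort and names a corrupt party.

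A protocol is secure if every polynomial-time adversary has an ideal counterpart with the following property. For all inputs and auxiliary inputs, the adversary's view and the honest outputs are jointly computationally indistinguishable in the two experiments.

**Assumption 2.4.** Given a common reference string, every polynomial-time function with a common output has a protocol that uses two rounds of broadcast and is secure with identifiable abort against static corruption of all parties but one.

Such protocols follow from two-message maliciously secure oblivious transfer and non-interactive zero knowledge [GS18, BL18, CGZ20]. We do not assume a broadcast channel. The auctioneer relays the messages, and he may relay them inconsistently.

In our main auction each bidder's *result* is either a value of $F$ or "failure". A deviation by the auctioneer is *reasonable* if, for each real bidder $i$, her value and result have the same joint law as in some ideal experiment of the following kind:

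- Bidder $i$ is the only honest party.
- The adversary's only prior information about her input is her commitment. It may know $v_{-i}$ and be computationally unbounded.

A deviating bidder is likewise limited to what an ideal adversary corrupting her can do.

An auction is *computationally credible* if no safe, reasonable deviation is profitable. Like [FW20], we allow real numbers as messages. Proposition 4.5 dispenses with both idealizations.

### 2.3 Virtual Values

We use the positive part of Myerson's ironed virtual value, in a form that allows atoms. For one distribution, let $G(p)=\Pr[v\ge p]$ and $\pi(c)=\max_p\,(p-c)G(p)$, and let $r$ be the least maximizer of $pG(p)$. We write $\mathbb E[X;U]$ for $\mathbb E[X\cdot\mathbf 1(v\in U)]$. The next lemma is standard in substance, and Appendix A proves it.

**Lemma 2.5.** Under (1) there is a nondecreasing, unbounded function $\varphi$ on $[0,\infty)$, with $0\le\varphi(v)\le v$ and $\varphi(v)=0$ for $v<r$, such that:

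- (a) $\mathbb E[(\varphi(v)-c)^+]=\pi(c)$ for all $c\ge0$.
- (b) For every nonempty upward-closed set $U$, we have $\inf U\cdot\Pr[U]\le\mathbb E[\varphi;U]$.
- (c) Equality holds in (b) if $U=\{\varphi\ge c\}$ with $c>0$, or $U=\{\varphi>c\}$ with $c\ge0$.

Bidders will submit *virtual bids* $w_i=\varphi_i(v_i)$. The *winner* among a set of virtual bids is the bidder with the largest positive one, with ties going to the lower index.

Given the competing virtual bids, let $U_i$ be the set of values with which $i$ would win. It has one of the two forms in (c). Her *threshold price* is $\tau_i=\inf U_i$, and
$$\mathbb E[\tau_i-\varphi_i(v_i);\,U_i]=0. \tag{2}$$
*Myerson's outcome* gives the item to the winner at her threshold price. By (2), its expected revenue is $\mathbb E[\max_i\varphi_i(v_i)]$. This equals $\mathrm{Rev}(D)$ by (b), because a truthful auction is a mixture of posted prices from each bidder's viewpoint [Mye81].

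A distribution with a positive density $f$ on an interval is *$\alpha$-strongly regular* if $\psi(v)=v-G(v)/f(v)$ satisfies $\psi(v')-\psi(v)\ge\alpha(v'-v)$ for $v'\ge v$. MHR is the case $\alpha=1$. For $\alpha>0$, condition (1) holds and $\varphi=\psi^+$ almost everywhere. We set
$$\gamma_\alpha=\alpha^{\alpha/(1-\alpha)}\quad(0<\alpha<1),\qquad\gamma_1=1/e.$$

## 3 Strawman Fine-Free Auctions

Consider one real bidder whose value is uniform on $[0,1]$. Then $\varphi(v)=(2v-1)^+$, and the honest revenue is $1/4$.

**Example 3.1 (Changing only the price).** Run DRA without fines, and charge the winner her virtual value if any bid is concealed. The auctioneer submits a fake bid of zero, looks at $v$, and conceals the fake bid when $2v-1>1/2$. He earns $1/4+\mathbb E[(2v-3/2)^+]=5/16$.

**Example 3.2 (Hiding only the winner's bid).** Compute Myerson's outcome securely, and after an abort run Myerson's auction on the remaining bids. The auctioneer submits a fake value of $3/4$ and aborts if it wins. He earns $\frac34\cdot\frac14+\frac12\cdot\frac14=5/16$.

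The first attack needs the winner's bid. The second needs a price above the virtual value after an abort. Our main auction denies the auctioneer both.

## 4 The Sealed-Winner and Capped Auctions

Let $N\ge n$ be public. The function $F$ takes an input $(w_j,r_j)$, with $w_j\ge0$, from each slot $j\in[N]$. It outputs:

- the commitments $\mathrm{Commit}((j,w_j),r_j)$ for all $j$;
- the identity of the winner, if there is one;
- the virtual bids of all slots other than the winner.

Let $\Pi$ be a protocol for $F$ as in Assumption 2.4. The auctioneer is an additional party with no input.

**Definition 4.1 (Sealed-Winner Auction).**

*First round.*
- Bidder $i$ sets $w_i=\varphi_i(v_i)$ and draws $r_i$. She sends $c_i=\mathrm{Commit}((i,w_i),r_i)$ and her first message of $\Pi$ on input $(w_i,r_i)$.
- The auctioneer plays every unused or silent slot himself, with virtual bid $0$. He relays all first messages of $\Pi$.

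*Second round.*
- Each bidder sends her second message of $\Pi$.
- The auctioneer relays all second messages. He declares *failure* if one is missing, if $\Pi$ aborts, or if a commitment in the output differs from the one sent in the first round. He excludes the bidders who were silent, named by $\Pi$, or mismatched.

*Resolution.*
- A bidder's result is "failure" if failure is declared or her run of $\Pi$ aborts. Otherwise it is the output of $\Pi$.
- If there is no failure, the winner gets the item at her threshold price, which she can compute from the output.

*Recovery round, only after failure.*
- Each bidder opens $c_i$.
- Among the non-excluded bidders who open correctly, the winner gets the item and pays her own virtual bid.

The commitment stops a bidder from revising her bid once she learns of a failure. The auctioneer need not prove that a failure occurred, and he need not justify whom he picks in the recovery round.

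**Definition 4.2 (Capped Auction).**

*First round.* Bidder $i$ sends $c_i=\mathrm{Commit}((i,w_i),r_i)$, where $w_i=\varphi_i(v_i)$. The auctioneer relays the list of pairs $(j,c_j)$.

*Second round.* Each bidder opens her commitment, and the auctioneer relays the openings. An opening of $c_j$ counts only if its message has the form $(j,w_j)$.

*Resolution.* The winner $i$ among the opened bids gets the item. Let $\tau_i$ be her threshold price against the other opened bids. She pays $\tau_i$ if every listed commitment was opened, and $\min\{\tau_i,w_i\}$ otherwise.

**Observation 4.3.** Both auctions are fine-free, strategyproof and optimal.

*Proof.* Silent bidders never win and losers never pay. A truthful winner pays at most her value, since $\tau_i\le v_i$ and $\varphi_i(v_i)\le v_i$. If all bidders are truthful, the outcome is Myerson's.

Suppose only bidder $i$ deviates. If she stays silent, conceals her bid or causes a failure, she gets nothing. Otherwise she has submitted some virtual bid, and she either loses or wins at the price $\tau_i$, which she does not affect. Truthful play gives her $\max\{0,v_i-\tau_i\}$, the better of these outcomes. ∎

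We can now state the results.

**Theorem 4.4 (Main).** Under Assumptions 2.3 and 2.4, for all $n\le N$ and all $D_1,\dots,D_n$ satisfying (1), the Sealed-Winner Auction is fine-free, strategyproof, optimal, computationally credible and 1-robust. It ends after two rounds if everyone follows the protocol, and always within three.

**Proposition 4.5.** Fix finitely supported $D_1,\dots,D_n$. Restrict virtual bids to a public finite set containing $0$ and all virtual values that occur. Run the Sealed-Winner Auction with actual schemes at security parameter $\lambda$. Then every polynomial-time safe deviation by the auctioneer earns at most $\mathrm{Rev}(D)+\mathrm{negl}(\lambda)$. No polynomial-time bidder gains more than $\mathrm{negl}(\lambda)$ by deviating alone.

**Theorem 4.6.** Under Assumption 2.3, for all $D_1,\dots,D_n$ satisfying (1), the Capped Auction is fine-free, strategyproof, optimal and computationally credible, and it always ends in two rounds. If every $D_i$ is $\alpha$-strongly regular with $\alpha\in(0,1]$, it is $(1-\gamma_\alpha)$-robust.

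The lower bound needs only deviations that break no cryptography. A deviation is *elementary* if it produces all its messages by running the prescribed algorithms of the auctioneer and of truthful bidders. It may choose their inputs, try out runs privately, and flip coins.

**Theorem 4.7.** Fix $\alpha\in(0,1]$. Suppose that, on all instances with at most two $\alpha$-strongly regular bidders, an auction

- is fine-free and always ends within two rounds,
- produces Myerson's outcome when all bidders are truthful, and
- admits no profitable safe elementary deviation.

Then on one such instance it is not $\rho$-robust for any $\rho>1-\gamma_\alpha$.

**Remark 4.8 (Anticipated drop-outs).** A bidder who expects a drop-out may want to shade her bid, just as in DRA she may want to overbid to collect the fine. If a drop-out has probability $\delta$, independently of her actions, lying gains her at most $\delta v_i$. Like [FW20], we consider fake identities only for the auctioneer. A bidder with an accomplice could trigger the lower price on purpose.

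In the Capped Auction, both issues disappear if the winner can be required to pay the discount $(\tau_i-w_i)^+$ to an outside party. Bidders then face exactly Myerson's auction among the opened bids, and the auctioneer's revenue under every strategy is unchanged.

## 5 The Sealed-Winner Auction is Credible and Fully Robust

Let $x_i\in\{0,1\}$ and $p_i$ be the allocation and payment of real bidder $i$. The next lemma shows that Myerson's identity survives every safe, reasonable deviation, although such a deviation need not induce a truthful mechanism.

**Lemma 5.1.** Under any safe, reasonable deviation from the Sealed-Winner Auction, every real bidder $i$ satisfies
$$\mathbb E[p_i]=\mathbb E[\varphi_i(v_i)\,x_i].$$

*Proof.* Let $Z=p_i-\varphi_i(v_i)x_i$. Safety determines $Z$ from $v_i$ and bidder $i$'s result:

- If her result is failure, she either gets nothing and pays nothing, or gets the item and pays $\varphi_i(v_i)$. In both cases $Z=0$.
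- If her result is an output in which she is not the winner, then $Z=0$.
- If her result is an output in which she is the winner, then $Z=\tau_i-\varphi_i(v_i)$.

Since the deviation is reasonable, we may compute $\mathbb E[Z]$ in the ideal experiment. Condition on the adversary's coins, on $v_{-i}$ and on $c_i$. By independence and perfect hiding, $v_i$ still has law $D_i$. The inputs of all other slots are now fixed, and hence so are $U_i$ and $\tau_i$.

If $v_i\notin U_i$, then $Z=0$ whatever the adversary does. For $v_i\in U_i$, the output of $F$ consists of $c_i$, the other commitments, the name $i$, and the other virtual bids. This output is *the same for all* $v_i\in U_i$. So the adversary makes one decision on all of $U_i$.

If that decision is failure, then $Z=0$ identically. Otherwise the conditional expectation of $Z$ is $\mathbb E[\tau_i-\varphi_i(v_i);U_i]$, which is zero by (2). ∎

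*Proof of Theorem 4.4.* The round bounds are immediate. By Observation 4.3, only credibility and robustness remain.

A safe deviation has $\sum_ix_i\le1$, and virtual values are nonnegative. So Lemma 5.1 gives
$$\mathbb E\Big[\sum_ip_i\Big]=\mathbb E\Big[\sum_i\varphi_i(v_i)x_i\Big]\le\mathbb E\big[\max_i\varphi_i(v_i)\big]=\mathrm{Rev}(D).$$
The right side is the honest revenue, which proves credibility.

Now fix a drop-out pattern. Let $S'\supseteq S$ be the set of bidders who never miss a requested message. This set depends only on the pattern. If there is no failure, the auction produces Myerson's outcome on $S'$. If there is a failure, the revenue is $\max_{i\in S'}\varphi_i(v_i)$. In both cases the expected revenue is $\mathrm{Rev}(D_{S'})\ge\mathrm{Rev}(D_S)$. ∎

For instance, the attack of Example 3.2 now earns $3/16+\int_{1/2}^{3/4}(2v-1)\,dv=1/4$, the honest revenue. Appendix B proves Proposition 4.5.

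## 6 The Capped Auction is Credible with Commitments Alone

Here the auctioneer sees every real bid before deciding what to conceal. The cap ensures that concealing never raises a price.

**Lemma 6.1.** Under any safe, reasonable deviation from the Capped Auction, every real bidder $i$ satisfies $\mathbb E[p_i]\le\mathbb E[\varphi_i(v_i)x_i]$.

*Proof.* Condition on the auctioneer's coins, on the other bidders' values and coins, and on $c_i$. Then $v_i$ still has law $D_i$. The list shown to $i$ is fixed, because $c_i$ is her only message before she sees it.

Let $T$ be the set of labels $j\ne i$ whose listed commitment was computed from a message of the form $(j,w_j)$. A copy of $c_i$ does not qualify, since its message carries the label $i$. The numbers $(w_j)_{j\in T}$ are fixed, and they are the only competing bids that a reasonable deviation can open. Let $U$ and $\tau$ be bidder $i$'s winning set and threshold price against all of them.

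If $v_i\in U$, she wins against every subset of these bids, at a threshold price of at most $\tau$. Safety then forces $x_i=1$ and $p_i\le\tau$.

If $v_i\notin U$, she can win only if some listed commitment stays closed. The cap then applies, so $p_i\le\varphi_i(v_i)x_i$.

Therefore $\mathbb E[p_i-\varphi_i(v_i)x_i]\le\mathbb E[\tau-\varphi_i(v_i);U]$, which is zero by (2). ∎

To bound the cost of the cap, we use the hazard-rate estimate of Cole and Roughgarden [CR14].

**Lemma 6.2.** If a distribution is $\alpha$-strongly regular with $\alpha\in(0,1]$, and $\tau\ge r$, then $\pi(\tau)\le\gamma_\alpha\,\tau G(\tau)$.

*Proof.* We may assume $G(\tau)>0$. The revenue curve $pG(p)$ has derivative $-\psi f$, and $\psi$ is increasing. So $\psi\ge0$ to the right of the maximizer $r$. Strong regularity then gives $\psi(\tau+s)\ge\alpha s$ for $s>0$ within the support. Equivalently, the hazard rate at $\tau+s$ is at least $1/(\tau+(1-\alpha)s)$. Integrating gives
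$$G(\tau+s)\le G(\tau)\big(1+(1-\alpha)s/\tau\big)^{-1/(1-\alpha)},$$
where the last factor is $e^{-s/\tau}$ if $\alpha=1$.

The product of $s$ and the right side is maximized at $s=\tau/\alpha$, where it equals $\gamma_\alpha\tau G(\tau)$. Finally, $\pi(\tau)=\max_{s\ge0}sG(\tau+s)$. ∎

*Proof of Theorem 4.6.* Credibility follows by summing Lemma 6.1 over the real bidders, as in Section 5.

For robustness, fix a drop-out pattern and let $S'\supseteq S$ be the set of bidders who open. If every listed commitment is opened, the expected revenue is $\mathrm{Rev}(D_{S'})$.

Otherwise, fix $i\in S'$ and the other values. Let $U$ and $\tau$ be her winning set and threshold price within $S'$. Then $\tau\ge r$, and $\Pr[U]=G(\tau)$ because there are no atoms. Her expected payment is
$$\mathbb E[\min\{\tau,\varphi\};U]=\mathbb E[\varphi;U]-\mathbb E[(\varphi-\tau)^+;U]\ge\tau G(\tau)-\pi(\tau)\ge(1-\gamma_\alpha)\,\tau G(\tau).$$
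The first inequality uses (2) and Lemma 2.5(a), and the second is Lemma 6.2. In Myerson's auction on $S'$, her expected payment is $\tau G(\tau)$. Averaging over the other values and summing over $i$ gives at least $(1-\gamma_\alpha)\mathrm{Rev}(D_{S'})$. ∎

**Remark 6.3.** If fines are available after all, a bidder who conceals can be made to pay the discount to the auctioneer. This restores the full revenue. It does not affect credibility, because real bidders always open and a fake bidder's fine is paid by the auctioneer to himself. For MHR values the discount is at most $v-\varphi(v)\le r$, so this fine never exceeds the one in [FW20].

## 7 Extensions and Limitations

### 7.1 Matroids

Suppose the feasible sets of winners are the independent sets of a matroid, announced with the auction. Order the positive virtual bids by size, breaking ties by index, and choose the winners greedily. The function $F$ now outputs the commitments, the set of winners and the losers' virtual bids. A safe deviation must keep the set of real winners independent in the true matroid.

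**Theorem 7.1.** Theorems 4.4 and 4.6 hold for every matroid, even if the auctioneer may announce a different matroid to each bidder.

*Proof.* Fix the matroid announced to $i$ and the other virtual bids. We need three facts.

First, the greedy algorithm takes $i$ exactly when $w_i>0$ and $i$ is not spanned by the elements ahead of her. So $U_i$ is empty or has a form in Lemma 2.5(c), and (2) holds whenever she can win.

Second, the same criterion shows that deleting other bids can only enlarge $U_i$. This is what Lemma 6.1 uses.

Third, let $B$ be a basis of the elements with positive bids. By the exchange criterion for optimal bases, $B$ is the greedy set if and only if each $k\in B$ is ahead of every positive bidder $j\notin B$ for which $B-k+j$ is independent. Raising a winner's bid preserves this condition. So the output of $F$, given $c_i$, is constant on $U_i$, which is what Lemma 5.1 uses. The criterion also expresses $U_i$ in terms of $B$ and the losers' bids, so each winner can compute her price from the output.

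Lemmas 5.1 and 6.1 therefore hold unchanged. The optimal revenue is $\mathbb E[\max_I\sum_{i\in I}\varphi_i(v_i)]$, with $I$ ranging over independent sets. The remaining arguments apply with this maximum in place of $\max_i\varphi_i(v_i)$. ∎

### 7.2 Limits of Two Rounds

We now prove Theorem 4.7. In two rounds, the auctioneer can compute the outcome both with and without a fake bidder's last message, and keep the better one. The difficulty is that the price after a drop-out might depend on the missing bidder's first message. We first show that credibility rules this out.

Let $\mu(v)=1+(1-\alpha)(v-1)$. Let $D^*$ be the distribution on $[1,\infty)$ with $G(v)=\mu(v)^{-1/(1-\alpha)}$, or $G(v)=e^{1-v}$ if $\alpha=1$. Then $G'=-G/\mu$ and $\varphi(v)=\alpha(v-1)$. So $D^*$ is $\alpha$-strongly regular, and $\mathrm{Rev}(D^*)=1$.

Consider the instance $D^*\times D^*$ in which bidder 2 goes silent in the second round. Let $y(v,x)\in[0,v]$ be bidder 1's expected payment when the values are $v$ and $x$. Bidder 2 pays nothing, so it suffices to prove $\mathbb E[y(v,x)]\le1-\gamma_\alpha$.

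**Claim 7.2.** There is a function $y(v)$ with $y(v,x)=y(v)$ for almost every $(v,x)$.

*Proof.* Fix $v$. Given bidder 2's first message, the auctioneer can run the following *test* privately. He simulates the auction on $D^*\times D^*$ with a bidder 1 of value $v$ and with bidder 2 silent in the second round. If bidder 1 pays $Y$, the test passes with probability $Y/v$.

Bidder 2's first message does not depend on who else is present. So, in any instance where her distribution is $D^*$, the test passes with probability $y(v,x)/v$ when her value is $x$. Let
$$H(s)=\Pr[v_2>s\text{ and the test passes}].$$

Fix $p,t>1$, set $c=\alpha(t-1)$, and take $0<\eta<c$. Consider the instance in which bidder 1 is uniform on $[c,c+\eta]$, which is MHR, and $v_2\sim D^*$. Since $\pi(c)=(t-c)G(t)$ for $D^*$, the honest revenue is at most
$$c+\eta+\mathbb E[(\varphi(v_2)-c)^+]=c+\eta+(t-c)G(t).$$

The auctioneer can deviate as follows.

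1. He runs the test on bidder 2's first message.
2. He completes an honest auction on $D^*\times D^*$ with bidder 2 and a fake bidder 1. The fake value is $p$ if the test passed and $t$ otherwise.
3. If bidder 2 loses, he runs the one-bidder auction with the real bidder 1, who buys at price $c$.
4. If bidder 2 wins, he runs an honest auction between the real bidder 1 and a fake bidder uniform on $[c+2\eta,c+3\eta]$. The real bidder loses.

This deviation is safe and elementary. Its expected revenue is
$$c+(p-c)H(p)+(t-c)\big(G(t)-H(t)\big).$$
It cannot be profitable, so letting $\eta\to0$ gives $(p-c)H(p)\le(t-c)H(t)$. Since $t-c=\mu(t)$, this reads
$$\big(\mu(t)+p-t\big)H(p)\le\mu(t)H(t)\qquad\text{for all }p,t>1.$$
Apply this inequality as written and with $p$ and $t$ exchanged. For $p>t$ we get
$$\frac{H(p)}{\mu(t)}\le\frac{H(t)-H(p)}{p-t}\le\frac{H(t)}{\mu(p)}.$$
So $H$ is differentiable on $(1,\infty)$ with $H'=-H/\mu$, and hence $H$ is a constant multiple of $G$.

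On the other hand, $H(s)=\mathbb E_x[y(v,x)/v;\,x>s]$. So $y(v,x)$ is constant for almost every $x$. This holds for every $v$, and Fubini's theorem completes the proof. ∎

*Proof of Theorem 4.7.* Consider the instance with one real bidder, drawn from $D^*$. The honest revenue is $1$.

The auctioneer adds a fake bidder 2 with value $x>1$ and distribution $D^*$. He waits for the real bidder's second message. He then computes the outcome both with and without the fake second message, and uses the one in which she pays more. This deviation is safe and elementary.

With the fake message she pays $x\cdot\mathbf 1(v>x)$ almost surely. Without it she pays $y(v,x)$ in expectation. The expectation of a maximum is at least the maximum of the expectations. So Claim 7.2 gives, for almost every $x>1$,
$$\mathbb E_v\big[\max\{x\cdot\mathbf 1(v>x),\;y(v)\}\big]\le1. \tag{3}$$

Let $x\downarrow1$ in (3). Fatou's lemma gives $\mathbb E[\max\{1,y(v)\}]\le1$, so $y\le1$ almost everywhere. Inequality (3) also gives $\mathbb E[y;v\le x]\le1-xG(x)$. Hence, for almost every $x$,
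$$\mathbb E[y]\le1-xG(x)+G(x)=1-(x-1)G(x).$$
As $x\to1+1/\alpha$, the right side tends to $1-\gamma_\alpha$. ∎

## References

- [AL20] M. Akbarpour and S. Li. Credible auctions: A trilemma. *Econometrica* 88(2), 2020.
- [BL18] F. Benhamouda and H. Lin. $k$-round multiparty computation from $k$-round oblivious transfer via garbled interactive circuits. *EUROCRYPT*, 2018.
- [BN00] D. Boneh and M. Naor. Timed commitments. *CRYPTO*, 2000.
- [CFK24] T. Chitra, M. V. X. Ferreira and K. Kulkarni. Credible, optimal auctions via public broadcast. *AFT*, 2024.
- [CGZ20] R. Cohen, J. Garay and V. Zikas. Broadcast-optimal two-round MPC. *EUROCRYPT*, 2020.
- [CR14] R. Cole and T. Roughgarden. The sample complexity of revenue maximization. *STOC*, 2014.
- [CWS25] H. Chung, K. Wu and E. Shi. Foundations of platform-assisted auctions. IACR ePrint 2025/019.
- [EFW22] M. Essaidi, M. V. X. Ferreira and S. M. Weinberg. Credible, strategyproof, optimal, and bounded expected-round single-item auctions for all distributions. *ITCS*, 2022.
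- [Fer] M. V. X. Ferreira. Credible auctions via MPC gadgets: Bounding information leakage under abort. Preprint (cited from memory; details unverified).
- [FW20] M. V. X. Ferreira and S. M. Weinberg. Credible, truthful, and two-round (optimal) auctions via cryptographic commitments. *EC*, 2020.
- [GS18] S. Garg and A. Srinivasan. Two-round multiparty secure computation from minimal assumptions. *EUROCRYPT*, 2018.
- [GZ25] A. Ganesh and Q. Zhang. Truthful, credible, and optimal auctions for matroids via blockchains and commitments. arXiv:2507.04592, 2025.
- [MS20] P. Milgrom and I. Segal. Clock auctions and radio spectrum reallocation. *Journal of Political Economy* 128(1), 2020.
- [Mye81] R. Myerson. Optimal auction design. *Mathematics of Operations Research* 6(1), 1981.
- [NO26] Y. Nakamura and N. Okamoto. Protecting losers undermines auction credibility. arXiv:2610.12204, 2026.
- [NPS99] M. Naor, B. Pinkas and R. Sumner. Privacy preserving auctions and mechanism design. *EC*, 1999.

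## Appendix A: Facts about Virtual Values

*Proof of Lemma 2.5.* The function $G$ is nonincreasing and left-continuous. So $(p-c)G(p)$ is upper semicontinuous on $[c,\infty)$, and by (1) it vanishes at infinity. It therefore has a least maximizer $t(c)\ge c$, and $t(0)=r$.

*The function $t$ is nondecreasing.* Suppose $c<c'$ and $t'=t(c')<t=t(c)$. Minimality of $t$ gives $(t-c)G(t)>(t'-c)G(t')$. Since $G(t)\le G(t')$, it follows that $(t-c')G(t)>(t'-c')G(t')$. This contradicts the choice of $t'$.

*The function $t$ is left-continuous.* As a supremum of affine functions with slopes in $[-1,0]$, the function $\pi$ is convex and 1-Lipschitz. If $c_k\uparrow c$, then $t(c_k)$ increases to some $s\in[c,t(c)]$. Left-continuity of $G$ gives $(s-c)G(s)=\pi(c)$, so $s=t(c)$.

Define
$$\varphi(v)=\sup\big(\{0\}\cup\{c>0:t(c)\le v\}\big).$$
For $c>0$, we have $\varphi(v)\ge c$ if and only if $v\ge t(c)$. So $\varphi$ is nondecreasing and unbounded, lies between $0$ and $v$, and vanishes below $r$.

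(a) The number $-G(t(s))$ is a subgradient of $\pi$ at $s$, and $\pi(s)\to0$ by (1). Hence
$$\pi(c)=\int_c^\infty G(t(s))\,ds=\int_c^\infty\Pr[\varphi(v)\ge s]\,ds=\mathbb E[(\varphi(v)-c)^+].$$

(b) Let $\tau=\inf U$ and $c=\varphi(\tau)\le\tau$. Then $\varphi\ge c$ on $U$ and $\varphi\le c$ off $U$. So
$$\mathbb E[\varphi-c;U]=\pi(c)\ge(\tau-c)G(\tau)\ge(\tau-c)\Pr[U].$$

(c) For $U=\{\varphi\ge c\}=[t(c),\infty)$, we have $\mathbb E[\varphi-c;U]=\pi(c)=(t(c)-c)\Pr[U]$. For $U=\{\varphi>c\}$, apply this to the sets $\{\varphi\ge s\}$ and let $s\downarrow c$. These sets increase to $U$, and their infima decrease to $\inf U$. ∎

## Appendix B: Proof of Proposition 4.5

*The auctioneer.* Fix a polynomial-time safe deviation and a real bidder $i$. Regard the auctioneer and all other real bidders as a single adversary, with auxiliary input $(c_i,v_{-i})$.

This adversary controls every party of $\Pi$ except $i$. With only one honest party, sending her a message is the same as broadcasting it. So Assumption 2.4 applies however the auctioneer relays or schedules the messages. Bidder $i$ opens $c_i$ only after her result is fixed, so the opening cannot affect her result.

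The security of $\Pi$ supplies an ideal adversary. The auctioneer's declaration of failure is a function of the real adversary's view, so the ideal adversary can reproduce it and treat it as an abort. For each $v_i$, bidder $i$'s result is then indistinguishable in the two experiments.

By the first paragraph of the proof of Lemma 5.1, $Z=p_i-\varphi_i(v_i)x_i$ is a function of $v_i$ and this result. It is efficiently computable and takes values in a fixed finite set. So its real and ideal expectations differ negligibly, and the rest of that proof shows that the ideal expectation is zero. Summing over the real bidders, as in Section 5, gives revenue at most $\mathrm{Rev}(D)+\mathrm{negl}(\lambda)$.

*A bidder.* Suppose bidder $j$ alone deviates. If she is silent in the first round, she gets nothing. Otherwise the honest auctioneer's relaying is a broadcast, and Assumption 2.4 applies with $j$ corrupt.

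In the ideal experiment, any failure excludes $j$. Without a failure, the outcome is Myerson's for some virtual bid of hers. As in Observation 4.3, her utility is at most her truthful utility. Her utility takes values in a fixed finite set and is determined by her view and the auctioneer's output. So its expectation in the real execution is larger by at most a negligible amount. ∎
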